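\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newcommand{\Zb}{{\mathbb{Z}}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}
\theorembodyfont{\rmfamily}\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\title{A short proof of Takahashi's formulae\\ for distributions of runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Takahashi's explicit formulae for a
parameterized family of run statistics in independent and identically distributed
(i.i.d.) binary trials, with misprinted exponents in one formula corrected.
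The formulae cover \(\mu\)-overlapping runs, runs of at least or exactly a given size,
the longest run, and the waiting time for a run.
Deleting the last letter of the sample gives a recurrence in the sample size,
and Pascal's rule gives the same recurrence for the multinomial sums in the formulae.
Neither inclusion--exclusion nor an infinite series is needed.

\noindent Mathematics Subject Classification: 05A15, 60C05, 62E15
\end{abstract}

\section{Introduction}\label{secintro}
We consider the exact distributions of runs of zeros in i.i.d.~binary random variables
\(X_1,X_2,\ldots\). Write \(X_1^n=X_1\cdots X_n\), and write \(0^m\) for \(m\) consecutive zeros.
For \(m\geq 1\), the usual statistics are\\
(i) \(E_{n,m}\), which counts the maximal runs of zeros in \(X_1^n\) of size \(m\) \cite{Mood40,Fu94},\\
(ii) \(G_{n,m}\), which counts those of size at least \(m\) \cite{Fu94,Muselli96},\\
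(iii) \(N_{n,m,\mu}\) for \(0\leq\mu<m\), which scans \(X_1^n\) from the left and counts a copy of \(0^m\)
whenever it shares at most \(\mu\) letters with the copy counted last \cite{AkiHirano};
the cases \(\mu=0\) and \(\mu=m-1\) are the nonoverlapping and the overlapping counts,\\
(iv) \(L_n\), the largest \(r\) such that \(0^r\) occurs in \(X_1^n\), and\\
(v) \(T_m\), the least \(n\) such that \(0^m\) occurs in \(X_1^n\).

The main theorem of Takahashi (Theorem~3.6 in \cite{Takahashi}) gives an explicit formula for the
distribution of a statistic \(D_{n,(m_1,\ldots,m_h)}\) with any number of parameters,
together with formulae for (i)--(v).
Its proof counts disjoint placements of the words \(10^{m_i}\), relates these counts to a joint
distribution by an inclusion--exclusion identity (written out for \(h=2\)),
and inverts that identity by a substitution in a multivariate generating function.
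This gives the distribution of an auxiliary statistic that ignores the initial run,
which a further lemma restores.

Another route uses power series in the sample size.
The joint generating function of the numbers of runs of all sizes goes back to Goncharov, see \cite{Good73},
and Holst and Konstantopoulos derive a version of it by regeneration (Theorem~2 in \cite{HK}).
On this route one derives the series, specializes it to a rational function, expands that function,
and collects coefficients.
This is carried out for (iv) in \cite{Villarino}, and for (ii) and (iv), through binomial moments, in \cite{HK}.
In particular, the formulae for (ii), (iv), and (v) are older than \cite{Takahashi};
see also \cite{Muselli96,Uspensky}.

In this paper, we prove all five parts of Takahashi's theorem, for every \(h\), from one induction on \(n\).
Deleting the last letter affects the statistics only when the last run has one of the sizes \(m_1,\ldots,m_h\),
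and the recurrence that expresses this fact is the one given by Pascal's rule.
Thus there is no identity to invert and no series to expand, and the initial run enters only as an initial value.

The argument extends a classical one.
For the probability that \(0^m\) does not occur, our recurrence is the difference equation for de~Moivre's problem
in pp.~77--79 of Uspensky \cite{Uspensky}, who goes on to solve it with a generating function.
A recurrence of similar shape for other patterns is Corollary~4 in \cite{Kong}.
For general statistics of runs, splitting off the run at one end gives a recursion with unbounded memory
(Theorem~3 in \cite{HK}).
We split off that run in the \emph{difference} of two consecutive values, where at most \(h\) terms survive.
Our contribution is this direct proof; Theorem~\ref{thjoint} itself can also be extracted from the series in \cite{HK}.

Section~\ref{secjoint} contains the induction.
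In Section~\ref{secruns}, we read off the main theorem with the binomial theorem.
Section~\ref{secalgo}, which is not needed for the proof, records the cost of computing with the recurrence.

\section{Joint probabilities of runs}\label{secjoint}
Throughout, \(X_1,X_2,\ldots\) are i.i.d.~with \(P(X_i=0)=p\) and \(P(X_i=1)=q=1-p>0\).
The zeroth power of any number is \(1\).
Fix integers \(0\leq m_1<\cdots<m_h\).

Cutting the word \(1X_1^n\) in front of each \(1\) divides it into \emph{blocks} \(10^r\), \(r\geq 0\).
The blocks with \(r\geq 1\) correspond to the maximal runs of zeros in \(X_1^n\).
The \emph{level} of a block \(10^r\) is the number of \(i\) such that \(m_i\leq r\).
Let \(K_{n,i}\) be the number of blocks of level \(i\).
Give a block of level \(i\) the weight \(z_i\), where \(z_0=1\) and \(z_1,\ldots,z_h\) are variables.
The product of the weights of all blocks is
\[W_n:=z_1^{K_{n,1}}\cdots z_h^{K_{n,h}}.\]

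For integers \(N\) and \(k=(k_1,\ldots,k_h)\), let
\[\binom{N}{k}=\binom{N}{k_1,\ldots,k_h}:=\frac{N!}{k_1!\cdots k_h!\,(N-\sum k_i)!}\]
if all \(k_i\geq 0\) and \(\sum k_i\leq N\), and \(\binom{N}{k}:=0\) otherwise.
With \(e_i\) the \(i\)-th unit vector, Pascal's rule states that
\begin{equation}\label{pascal}
\binom{N}{k}=\binom{N-1}{k}+\sum_{i=1}^h\binom{N-1}{k-e_i}\qquad\text{unless }N=0\text{ and }k=0.
\end{equation}

\begin{theorem}\label{thjoint}
For \(n\in\Zb\), define the finite sum
\[
F_n:=\sum_{k\in\Zb_{\geq0}^h}\binom{n-\sum m_ik_i}{k}\prod_{i=1}^h a_i^{k_i},
\quad\text{where } a_i:=qp^{m_i}(z_i-z_{i-1}).
\]
Then for all \(n\geq 0\),
\begin{equation}\label{joint}
qE(W_n)=F_{n+1}-pF_n.
\end{equation}
\end{theorem}
Proof)
Let \(u_n:=qE(W_n)\) for \(n\geq 0\), \(u_{-1}:=1\), and \(u_n:=0\) for \(n<-1\).
We show that both \(u_n\) and \(F_n\) satisfy
\begin{equation}\label{rec}
u_n=u_{n-1}+\sum_{i=1}^h a_iu_{n-m_i-1}\qquad(n\geq 1).
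\end{equation}

Delete the last letter of \(1X_1^n\).
If the last block is \(10^{m_i}\), its factor \(z_i\) in \(W_n\) is replaced by \(z_{i-1}\).
If the last block is none of \(10^{m_1},\ldots,10^{m_h}\), the product does not change.
Hence, with \(W_{-1}:=1\),
\[
W_n-W_{n-1}=\sum_{i\colon m_i\leq n}(z_i-z_{i-1})\,W_{n-m_i-1}\,I\{1X_1^n\text{ ends with }10^{m_i}\}.
\]
If \(m_i<n\), the indicator has mean \(qp^{m_i}\) and depends only on \(X_{n-m_i},\ldots,X_n\),
so it is independent of \(W_{n-m_i-1}\).
If \(m_i=n\), it has mean \(p^{m_i}\).
In both cases, \(q\) times the mean of the \(i\)-th term is \(a_iu_{n-m_i-1}\).
Since \(u_{n-m_i-1}=0\) for \(m_i>n\), we have (\ref{rec}).

Next, put \(N=n-\sum m_jk_j\) in (\ref{pascal}); the exception does not arise since \(n\geq 1\).
Multiply by \(\prod a_j^{k_j}\) and sum over \(k\in\Zb_{\geq0}^h\).
As \(N-1=(n-m_i-1)-\sum m_jk'_j\) for \(k'=k-e_i\), we obtain
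\(F_n=F_{n-1}+\sum a_iF_{n-m_i-1}\).

Thus \(F_{n+1}-pF_n\) also satisfies (\ref{rec}).
It equals \(u_n\) for all \(n\leq 0\), because \(F_n=0\) for \(n<0\), \(F_0=1\), and \(F_1=p+qW_0\)
(both sides are \(1+a_1\) if \(m_1=0\), and \(1\) otherwise).
By induction, it equals \(u_n\) for all \(n\).
\qed

\begin{example}
Let \(n=2\) and \((m_1,m_2)=(1,2)\). Then \(F_2=1+a_1\), \(F_3=1+2a_1+a_2\), and
\((F_3-pF_2)/q=q^2+2pqz_1+p^2z_2\).
The three terms come from the samples \(11\), \(\{01,10\}\), and \(00\).
\end{example}

\section{Explicit formulae for distributions of runs}\label{secruns}
\begin{definition}
\(D_{n,(m_1,\ldots,m_h)}:=\sum_i iK_{n,i}\), the sum of the levels of the blocks of \(1X_1^n\).
\end{definition}
This is the statistic of \cite{Takahashi}.
It is defined there as \(\sum i(s_i-s_{i+1})\), where \(s_i\) is the number of occurrences of
\(10^{m_i}\) in \(1X_1^n\) and \(s_{h+1}=0\).
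These occurrences are the beginnings of the blocks of level at least \(i\), so \(s_i-s_{i+1}=K_{n,i}\).

All summation indices below are nonnegative integers.
\begin{theorem}[main theorem, Takahashi \cite{Takahashi}]\label{thmain}
Let \(X_1,X_2,\ldots\) be i.i.d.~with \(P(X_i=0)=p\) and \(P(X_i=1)=q=1-p>0\).
Let \(n,t\geq 0\), \(m\geq 1\), and \(0\leq m_1<\cdots<m_h\) be integers. Then
\begin{align*}
1.~&P(D_{n,(m_1,\ldots,m_h)}=t)
=\sum_{\substack{k_1,\ldots,k_h\colon\\ \sum(i-1)k_i\leq t\leq\sum ik_i}}
(-1)^{\sum ik_i-t}\binom{\sum k_i}{\sum ik_i-t}q^{(\sum k_i)-1}p^{\sum m_ik_i}\\*
&\hspace{12em}\times\left[\binom{n+1-\sum m_ik_i}{k_1,\ldots,k_h}-p\binom{n-\sum m_ik_i}{k_1,\ldots,k_h}\right],\\
2.~&P(N_{n,m,\mu}=t)=P(D_{n,(m_1,\ldots,m_h)}=t)\text{ if }0\leq\mu\leq m-1,\
h=\Bigl\lfloor\frac{n-\mu}{m-\mu}\Bigr\rfloor,\\*
&\text{and }m_i=mi-\mu(i-1)\text{ for }1\leq i\leq h\text{ (an empty list if }n<m\text{)},\\
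3.~&P(G_{n,m}=t)=P(D_{n,(m)}=t)\\*
&\quad=\sum_{k\geq t}(-1)^{k-t}q^{k-1}p^{mk}\left[\binom{n+1-mk}{t,k-t}-p\binom{n-mk}{t,k-t}\right],\\
4.~&P(T_m>n)=P(L_n<m)=P(D_{n,(m)}=0)\\*
&\quad=\sum_{k\geq 0}(-1)^{k}q^{k-1}p^{mk}\left[\binom{n+1-mk}{k}-p\binom{n-mk}{k}\right],\text{ and}\\
5.~&P(E_{n,m}=t)=\sum_{k_1+k_2\geq t}(-1)^{k_1-t}\binom{k_1+k_2}{t}q^{k_1+k_2-1}p^{mk_1+(m+1)k_2}\\*
&\hspace{5em}\times\left[\binom{n+1-mk_1-(m+1)k_2}{k_1,k_2}-p\binom{n-mk_1-(m+1)k_2}{k_1,k_2}\right].
\end{align*}
\end{theorem}
Proof)
Part 1. Set \(z_i=y^i\). Then \(W_n=y^{D_{n,(m_1,\ldots,m_h)}}\) and
\[\prod a_i^{k_i}=q^{\sum k_i}p^{\sum m_ik_i}\,y^{\sum(i-1)k_i}(y-1)^{\sum k_i}.\]
Take the coefficient of \(y^t\) in (\ref{joint}) by the binomial theorem, and divide by \(q\).

Part 2. Within a maximal run, the \(i\)-th counted copy of \(0^m\) ends at letter \(m+(i-1)(m-\mu)=m_i\),
and this number is at most \(n\) exactly when \(i\leq h\).
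So each block contributes its level to \(N_{n,m,\mu}\).

Parts 3 and 4. By definition \(G_{n,m}=D_{n,(m)}\).
Apply part 1 with \(h=1\) and \(\binom{N}{k}\binom{k}{k-t}=\binom{N}{t,k-t}\).
The events \(T_m>n\), \(L_n<m\), and \(G_{n,m}=0\) coincide.

Part 5. Set \((m_1,m_2)=(m,m+1)\) and \((z_1,z_2)=(y,1)\).
The only block of level 1 is \(10^m\), so \(W_n=y^{E_{n,m}}\), and
\[a_1^{k_1}a_2^{k_2}=q^{k_1+k_2}p^{mk_1+(m+1)k_2}(-1)^{k_2}(y-1)^{k_1+k_2}.\]
Again take the coefficient of \(y^t\) in (\ref{joint}) and divide by \(q\).
\qed

\begin{remark}
Multiplying out the square brackets gives the differences of two sums displayed in \cite{Takahashi}.
Their ranges \(\sum(m_i+1)k_i\leq n+1\) and \(\sum(m_i+1)k_i\leq n\) are exactly those on which the two
multinomial coefficients are nonzero.
In part 1, \cite{Takahashi} prints \(q^{k_i-1}p^{k_i\sum m_i}\), with an unbound index \(i\),
and similarly in the second sum.
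This is a misprint: Theorem~3.2 and Lemma~3.5 of that paper yield the exponents given above.
\end{remark}

\begin{remark}
The assumption \(q>0\) is needed only to write \(q^{-1}\) in the term \(k=0\), whose bracket equals \(1-p=q\).
After cancelling this factor, both sides of each formula are polynomials in \(p\),
so the formulae extend to \(q=0\).
\end{remark}

\section{Algorithm and complexity}\label{secalgo}
In \cite{Takahashi}, the probabilities are computed by summing the explicit formula,
and the number of terms is estimated by counting integer partitions.
One can instead run the recurrence (\ref{rec}), at the price of storing a table.

\begin{prop}
Under the assumptions of Theorem~\ref{thmain}, let \(n,h\geq 1\).
The probabilities \(P(D_{n,(m_1,\ldots,m_h)}=s)\), \(0\leq s\leq t\), can be computed with
\(O(n(t+1)\min\{h,t+1\})\) arithmetic operations and \(O(n(t+1))\) stored numbers,
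where the constants are absolute.
\end{prop}
Proof)
Set \(z_i=y^i\), and let \(P_j(s)\) be the coefficient of \(y^s\) in \(u_j/q\).
Then \(P_j(s)=P(D_{j,(m_1,\ldots,m_h)}=s)\) for \(j\geq 0\), and the values for \(j\leq 0\) are known.
By (\ref{rec}), for \(j\geq 1\),
\[
P_j(s)=P_{j-1}(s)+q\sum_{i=1}^h p^{m_i}\bigl(P_{j-m_i-1}(s-i)-P_{j-m_i-1}(s-i+1)\bigr).
\]
Only the terms with \(i\leq s+1\) and \(m_i\leq j\) can be nonzero.
Once \(p,p^2,\ldots,p^n\) are computed, each of the \(n(t+1)\) entries with \(1\leq j\leq n\) and
\(0\leq s\leq t\) takes \(O(\min\{h,t+1\})\) operations.
\qed

\end{document}
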